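# A SHORT PROOF OF SECOND ORDER CONDITIONS AND ERROR ESTIMATES FOR SEMILINEAR PARABOLIC CONTROL PROBLEMS WITHOUT TIKHONOV TERM

Claude

*Autonomous unpublished manuscript*

**Key words.** optimal control, semilinear parabolic equation, strong local minimizer, bang-bang control, finite element error estimates

**AMS subject classifications.** 35K58, 49K20, 49M25

**Abstract.** Casas, Mateos and Rösch studied box constrained control problems for semilinear parabolic equations, with controls depending only on time and a cost depending only on the state. We give shorter proofs of their main results, under their hypotheses. An exact formula for the increment of the cost shows that the first order conditions and a second order condition on an extended critical cone imply strong local optimality, with quadratic growth in the state. On convex polytopes, with more regular data and sufficiently fine quasi-uniform meshes, the discrete version of the formula gives a single error inequality. It contains the estimate for the states and, under a measure condition on the switching functions, the estimate for the controls and the improved estimate for the states.

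## 1. Introduction

Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded Lipschitz domain, let $T>0$, and set $Q=\Omega\times(0,T)$ and $\Sigma=\partial\Omega\times(0,T)$. The subject of this paper is the problem

$$
(\mathrm P)\qquad \min_{u\in U_{\rm ad}}J(u)=\int_Q L(x,t,y_u(x,t))\,dx\,dt .
$$

The set $U_{\rm ad}$ consists of all $u\in L^\infty(0,T)^m$ with $\alpha_j\le u_j\le\beta_j$ a.e., for given real numbers $\alpha_j<\beta_j$. The state $y_u$ solves

$$
\partial_t y+Ay+f(x,t,y)=Bu:=\sum_{j=1}^m u_j(t)g_j(x)\ \text{ in }Q,\qquad y=0\ \text{ on }\Sigma,\qquad y(0)=y_0 .\tag{1.1}
$$

We usually omit $(x,t)$, and primes on integrands denote derivatives in the state variable. The standing assumptions are those of Casas, Mateos and Rösch [9].

**(A1)** $Ay=-\sum_{i,j}\partial_{x_j}(a_{ij}\partial_{x_i}y)$ is uniformly elliptic, with $a_{ij}\in L^\infty(\Omega)$ not necessarily symmetric.

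**(A2)** $f$ is a Carathéodory function, $C^2$ in $y$, with $f'\ge C_f$ for some $C_f\in\mathbb R$. Moreover $f(0)\in L^{\hat p}(0,T;L^{\hat q}(\Omega))$, where $\hat p,\hat q\ge2$ and $\frac1{\hat p}+\frac d{2\hat q}<1$. For $y$ in any bounded interval, $f'$ and $f''$ are bounded and $f''$ is uniformly continuous in $y$, uniformly in $(x,t)$.

**(A3)** Each $g_j\in L^\infty(\Omega)$ is nonzero a.e. on a set $\omega_j$ of positive measure and zero elsewhere. The sets $\omega_j$ are pairwise disjoint.

**(A4)** $y_0\in L^\infty(\Omega)$.

**(A5)** $L$ is a Carathéodory function, $C^2$ in $y$, with $L(0)\in L^1(Q)$. For $y$ in any bounded interval, $|L'|$ is dominated by a function in $L^{\hat p}(0,T;L^{\hat q}(\Omega))$, and $L''$ is bounded and uniformly continuous in $y$, uniformly in $(x,t)$.

The first main result of [9], Theorem 3.4, says that the second order condition of [6] is sufficient for strong local optimality. Its proof expands $J$ along the segment joining two controls. This requires the $C^2$ dependence of the state on the control, a bound for the states along the segment, and the continuity of $J''$ with respect to the state. Later proofs, for a smaller cone [8] and for an infinite horizon [7], keep these steps and distinguish three or more cases.

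Here we expand only the integrand, in the state variable, so none of those steps is needed. If the first order term is large, it controls the rest. If it is not, the increment of the state is close, in relative terms, to a linearized state to which the second order condition applies. One energy estimate proves this.

The other main results of [9] are error estimates for the states (Theorem 5.6) and, in the bang-bang case, for controls and states (Theorem 6.5). They have separate proofs there. The second uses the discrete optimality system, a further coercivity property of $J'+J''$, and a comparison of three adjoint states. We obtain both from one inequality, Lemma 5.2, which uses discrete optimality only through a comparison of two values of the cost.

Several ingredients are borrowed.

- Exact increment formulas based on the adjoint state are classical. Versions for partial differential equations appear in [1], [2] and [20].
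- Cutting off the control where the switching function is large is the device used in [6] and [9]. Treating a large first derivative as a separate case is done in [8]; see also [10].
- Combining a growth condition with a bound on the increments of the perturbation of the cost is a known stability principle [3, §4.4]. For elliptic problems, error estimates are derived from growth conditions in [13].
- The first order growth argument of section 6 comes from [11] and [17].

What we add is the way of combining these ideas in the proofs of Theorem 3.1 and Lemma 5.2.

Section 2 contains the increment formula and section 3 the sufficiency theorem. The discretization is described in section 4, and the error estimates are proved in sections 5 and 6. No result of [9] is used. That paper quotes finite element estimates for the state equation from [16], where they are stated for the Laplacian and under a relation between the mesh sizes. To cover the full setting, we prove the estimates we need in an appendix, which is independent of the optimization arguments.

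## 2. Auxiliary results

We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the norms of $L^2(Q)$ and $L^\infty(Q)$, and $\|v\|_1=\sum_j\|v_j\|_{L^1(0,T)}$ for controls. Constants $C$ may depend on the data and on the reference control $\bar u$, but not on the competing control or on the mesh sizes.

We recall two standard facts; see [15, Chapter III] and, for the treatment of $f$, [5, Theorem 5.1]. First, for $u\in U_{\rm ad}$, equation (1.1) has a unique solution in $L^2(0,T;H^1_0(\Omega))\cap L^\infty(Q)$, and $\|y_u\|_\infty\le M$ with $M$ independent of $u$. Second, for $a_0\in L^\infty(Q)$, the solution of

$$
\partial_t r+Ar+a_0r=G\ \text{ in }Q,\qquad r=0\ \text{ on }\Sigma,\qquad r(0)=0
$$

satisfies $\|r\|_\infty\le C\|G\|_{L^{\hat p}(0,T;L^{\hat q}(\Omega))}$. Testing this equation with $r$ and applying Gronwall's lemma also gives, for $G\in L^2(Q)$,

$$
\|r\|\le C\|G\|_{L^1(0,T;L^2(\Omega))}.\tag{2.1}
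$$

Fix $\bar u\in U_{\rm ad}$ with state $\bar y$. Its adjoint state $\bar\varphi\in L^2(0,T;H_0^1(\Omega))\cap L^\infty(Q)$ solves $-\partial_t\bar\varphi+A^*\bar\varphi+f'(\bar y)\bar\varphi=L'(\bar y)$ with $\bar\varphi(T)=0$. Define

$$
\bar\psi_j(t)=\int_\Omega\bar\varphi(x,t) g_j(x)\,dx,\qquad \ell(v)=\int_Q\bar\varphi\,Bv=\sum_{j=1}^m\int_0^T\bar\psi_jv_j\,dt,
$$

and, pointwise in $Q$,

$$
H(s)=L(s)-\bar\varphi f(s),\qquad R(s)=H(s)-H(\bar y)-H'(\bar y)(s-\bar y).
$$

The adjoint equation then reads

$$
-\partial_t\bar\varphi+A^*\bar\varphi=H'(\bar y),\qquad\bar\varphi(T)=0.\tag{2.2}
$$

By (A2) and (A5), there are a constant $\Lambda$ and a nondecreasing function $\mu$ with $\mu(0+)=0$ such that, for $|s|\le M+1$,

$$
|H''(s)|\le\Lambda,\qquad |R'(s)|\le\Lambda|s-\bar y|,\qquad 2|R(s)|\le\Lambda(s-\bar y)^2,\tag{2.3}
$$

$$
|2R(s)-H''(\bar y)(s-\bar y)^2|\le\mu(|s-\bar y|)\,(s-\bar y)^2.\tag{2.4}
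$$

**Lemma 2.1.** *Every $u\in U_{\rm ad}$ satisfies*

$$
J(u)-J(\bar u)=\ell(u-\bar u)+\int_QR(y_u).\tag{2.5}
$$

*Proof.* The difference $y=y_u-\bar y$ has zero initial value and solves $\partial_ty+Ay=B(u-\bar u)-f(y_u)+f(\bar y)$. Testing (2.2) with $y$ gives

$$
\int_QH'(\bar y)y=\ell(u-\bar u)-\int_Q\bar\varphi\,(f(y_u)-f(\bar y)).
$$

Now integrate the identity $L(y_u)-L(\bar y)=R(y_u)+H'(\bar y)y+\bar\varphi\,(f(y_u)-f(\bar y))$. □

## 3. First and second order optimality conditions

For $v\in L^2(0,T)^m$, let $z_v$ solve

$$
\partial_tz+Az+f'(\bar y)z=Bv\ \text{ in }Q,\qquad z=0\ \text{ on }\Sigma,\qquad z(0)=0 .
$$

In the notation of [9], $\ell(v)=J'(\bar u)v$ and $\int_QH''(\bar y)z_v^2=J''(\bar u)v^2$. We work directly with these integrals.

The first order condition is

$$
\ell(u-\bar u)\ge0\qquad\forall u\in U_{\rm ad}.\tag{3.1}
$$

It forces $\bar u_j=\alpha_j$ a.e. where $\bar\psi_j>0$, and $\bar u_j=\beta_j$ a.e. where $\bar\psi_j<0$. Hence

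$$
\ell(v)=\sum_{j=1}^m\int_0^T|\bar\psi_j|\,|v_j|\,dt\qquad\text{for }v=u-\bar u,\ u\in U_{\rm ad}.\tag{3.2}
$$

For $\theta>0$, the extended critical cone $C^\theta_{\bar u}$ is the set of $v\in L^2(0,T)^m$ such that, for every $j$,

$$
v_j\ge0\ \text{ where }\bar u_j=\alpha_j,\qquad v_j\le0\ \text{ where }\bar u_j=\beta_j,\qquad v_j=0\ \text{ where }|\bar\psi_j|>\theta .
$$

The second order condition is that, for some $\delta,\theta>0$,

$$
\int_QH''(\bar y)z_v^2\ge\delta\|z_v\|^2\qquad\forall v\in C^\theta_{\bar u}.\tag{3.3}
$$

**Theorem 3.1.** *Assume (A1)–(A5), and let $\bar u\in U_{\rm ad}$ satisfy (3.1) and (3.3). For every $\kappa\in(0,\delta)$ there is $\varepsilon>0$ such that*

$$
J(\bar u)+\frac12\ell(u-\bar u)+\frac\kappa2\|y_u-\bar y\|^2\le J(u)\qquad\forall u\in U_{\rm ad}\text{ with }\|y_u-\bar y\|_\infty<\varepsilon.\tag{3.4}
$$

Dropping the nonnegative term $\frac12\ell(u-\bar u)$ gives [9, Theorem 3.4]. By (A3), $B$ is injective, so $y_u=\bar y$ only for $u=\bar u$. Thus $\bar u$ is a strict strong local minimizer.

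*Proof.* Put $v=u-\bar u$ and $y=y_u-\bar y$, and suppose $\|y\|_\infty<\varepsilon\le1$. By (2.5), we must show that

$$
\ell(v)+2\int_QR(y_u)\ge\kappa\|y\|^2.\tag{3.5}
$$

If $\ell(v)\ge(\Lambda+\delta)\|y\|^2$, this follows from (2.3). So let $\ell(v)<(\Lambda+\delta)\|y\|^2$.

Set $w_j=v_j$ where $|\bar\psi_j|\le\theta$ and $w_j=0$ elsewhere. Then $w\in C^\theta_{\bar u}$, and (3.2) gives

$$
\theta\|v-w\|_1\le\ell(v)<(\Lambda+\delta)\|y\|^2 .
$$

The function $r=y-z_w$ has zero initial and boundary values and solves

$$
\partial_tr+Ar+f'(\bar y)r=B(v-w)-\big[f(y_u)-f(\bar y)-f'(\bar y)y\big].\tag{3.6}
$$

The bracket is bounded in modulus by $Cy^2\le C\varepsilon|y|$. Since $\|y\|\le C\varepsilon$, estimate (2.1) yields

$$
\|r\|\le C\big(\|y\|^2+\varepsilon\|y\|\big)\le C\varepsilon\|y\| .
$$

By (3.3), $\int_Q(H''(\bar y)-\delta)z_w^2\ge0$. As $y^2-z_w^2=r(2y-r)$, it follows that

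$$
\int_Q(H''(\bar y)-\delta)\,y^2\ge-(\Lambda+\delta)\|r\|\,\|2y-r\|\ge-C\varepsilon\|y\|^2 .
$$

With (2.4) we conclude that $2\int_QR(y_u)\ge(\delta-C\varepsilon-\mu(\varepsilon))\|y\|^2$, where $C$ does not depend on $\varepsilon$. Since $\ell(v)\ge0$, inequality (3.5) holds once $C\varepsilon+\mu(\varepsilon)\le\delta-\kappa$. □

**Remark 3.2.** The proof also covers the smaller cone introduced in [8], in which (3.3) is required only for those $w\in C^\theta_{\bar u}$ with $\ell(w)\le\theta\|z_w\|_{L^1(Q)}$. Indeed, test (3.6) with the bounded solution of the backward linearized equation with source $\operatorname{sign}r$. This gives $\|r\|_{L^1(Q)}\le C\|y\|^2\le C\varepsilon\|y\|_{L^1(Q)}$. For small $\varepsilon$ we then have $\|z_w\|_{L^1(Q)}\ge\frac12\|y\|_{L^1(Q)}$, and so

$$
\ell(w)\le\ell(v)\le(\Lambda+\delta)\varepsilon\|y\|_{L^1(Q)}\le\theta\|z_w\|_{L^1(Q)}.
$$

## 4. Numerical approximation of (P)

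From now on we add the hypotheses under which (P) is discretized in [9].

**(H1)** $\Omega$ is an interval, a convex polygon or a convex polyhedron.

**(H2)** $y_0\in H^2(\Omega)\cap H^1_0(\Omega)$, the $a_{ij}$ are Lipschitz on $\bar\Omega$, and $f(0)\in L^\infty(Q)$.

**(H3)** $L'$ is bounded on $Q\times[-s,s]$ for every $s>0$.

Let $V_h\subset H^1_0(\Omega)$ be the continuous piecewise linear functions on a quasi-uniform family of triangulations of size $h$. Let $0=t_0<\dots<t_N=T$ be a quasi-uniform family of partitions, with intervals $I_k=(t_{k-1},t_k)$ of length $\tau_k$ and $\tau=\max_k\tau_k$. No relation between $h$ and $\tau$ is imposed. We put

$$
\sigma=(h,\tau),\qquad|\sigma|=h+\tau,\qquad e_\sigma=h^2+\tau,\qquad\eta_\sigma=(h^2+\tau)|\log\tau|^2 .
$$

Throughout, $|\sigma|$ is sufficiently small. In particular $\tau|C_f|<1$, $e_\sigma\le1$ and $e_\sigma\le\eta_\sigma$.

Let $a$ be the bilinear form of $A$, and let $P_h$ be the $L^2(\Omega)$ projection onto $V_h$. Define $A_h:V_h\to V_h$ by $(A_hy,z)_{L^2(\Omega)}=a(y,z)$ for $y,z\in V_h$. The equation $\partial_tw+Aw=F$, $w(0)=w_0$, is approximated by

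$$
W_k-W_{k-1}+\tau_kA_hW_k=\int_{I_k}P_hF\,dt\quad(1\le k\le N),\qquad W_0=P_hw_0,\tag{4.1}
$$

and $W$ denotes the step function equal to $W_k$ on $I_k$.

The discrete state $y_\sigma(u)$ is the solution $W$ of (4.1) with $F=Bu-f(W)$ and $w_0=y_0$. Each time step is a strongly monotone equation in $V_h$, so $y_\sigma(u)$ exists, is unique and depends continuously on $u$. Let $U_{\tau,\rm ad}$ be the set of admissible controls that are constant on each $I_k$. The discrete problem is

$$
(\mathrm P_\sigma)\qquad\min_{u\in U_{\tau,\rm ad}}J_\sigma(u)=\int_QL(y_\sigma(u)).
$$

The scheme depends on $u$ only through its averages over the $I_k$. If $\pi_\tau\bar u\in U_{\tau,\rm ad}$ denotes the step function formed by the averages of $\bar u$, then

$$
y_\sigma(\pi_\tau\bar u)=y_\sigma(\bar u),\qquad J_\sigma(\pi_\tau\bar u)=J_\sigma(\bar u).\tag{4.2}
$$

Instead of the adjoint states of $(\mathrm P_\sigma)$, we use the approximation $\Phi$ of the fixed linear equation (2.2):

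$$
\Phi_k-\Phi_{k+1}+\tau_kA_h^*\Phi_k=\int_{I_k}P_hH'(\bar y)\,dt\quad(1\le k\le N),\qquad\Phi_{N+1}=0 .
$$

Summation by parts shows that every solution of (4.1) with $w_0=0$ satisfies

$$
\int_QH'(\bar y)\,W=\int_Q\Phi F.\tag{4.3}
$$

The next theorem collects what we need about the equations. It involves no optimality condition and is proved in the appendix.

**Theorem 4.1.** *Under (A1)–(A5) and (H1)–(H3), the following hold for small $|\sigma|$.*

1. *$\|y_\sigma(u)-y_u\|\le Ce_\sigma$ for all $u\in U_{\rm ad}$. Moreover, $\|y_\sigma(u)-y_u\|_\infty\to0$ as $|\sigma|\to0$, uniformly in $u\in U_{\rm ad}$.*
2. *$\|\Phi-\bar\varphi\|\le Ce_\sigma$ and $\|\Phi-\bar\varphi\|_{L^\infty(0,T;L^2(\Omega))}\le C\eta_\sigma$.*
3. *If $u_n\overset*\rightharpoonup u$ in $L^\infty(0,T)^m$ with $u_n\in U_{\rm ad}$, then $\|y_{u_n}-y_u\|_\infty\to0$.*

In particular, we may assume that $\|y_\sigma(u)\|_\infty\le M+1$ for all $u\in U_{\rm ad}$.

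## 5. Error estimates for the optimal states

As in [9], we consider controls $\bar u_\sigma\in U_{\tau,\rm ad}$, with discrete states $\bar y_\sigma=y_\sigma(\bar u_\sigma)$, that converge weakly\* to $\bar u$ and are locally optimal with a fixed radius $\rho>0$ for small $|\sigma|$:

$$
\bar u_\sigma\overset*\rightharpoonup\bar u,\qquad J_\sigma(\bar u_\sigma)\le J_\sigma(u)\quad\forall u\in U_{\tau,\rm ad}\text{ with }\|y_\sigma(u)-\bar y_\sigma\|_\infty\le\rho.\tag{5.1}
$$

**Theorem 5.1.** *Assume (A1)–(A5) and (H1)–(H3), and let $\bar u$ satisfy (3.1) and (3.3). Then families with property (5.1) exist, and each of them satisfies, for small $|\sigma|$,*

$$
\|\bar y_\sigma-\bar y\|\le C(h+\sqrt\tau).\tag{5.2}
$$

This contains [9, Theorem 5.6]. It follows from the next lemma, in which $\varepsilon$ is given by Theorem 3.1 for $\kappa=\delta/2$.

**Lemma 5.2.** *Under the assumptions of Theorem 5.1, let $u\in U_{\rm ad}$ satisfy $\|y_u-\bar y\|_\infty<\varepsilon$ and $J_\sigma(u)\le J_\sigma(\bar u)$. Then*

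$$
\ell(u-\bar u)+\|y_\sigma(u)-\bar y\|^2\le C_0\Big(e_\sigma^2+\min\big\{e_\sigma,\ \eta_\sigma\|u-\bar u\|_1\big\}\Big),\tag{5.3}
$$

*with $C_0$ independent of $u$ and $\sigma$.*

*Proof.* Put $v=u-\bar u$, $Y=y_\sigma(u)$, $\bar Y=y_\sigma(\bar u)$ and $F=Bv-f(Y)+f(\bar Y)$. The difference $Y-\bar Y$ solves (4.1) with source $F$ and $w_0=0$. Integrate the identity

$$
L(Y)-L(\bar Y)=R(Y)-R(\bar Y)+H'(\bar y)(Y-\bar Y)+\bar\varphi\,(Bv-F)
$$

and use (4.3). This gives the discrete form of (2.5):

$$
J_\sigma(u)-J_\sigma(\bar u)=\ell(v)+\int_Q\big(R(Y)-R(\bar Y)\big)+\int_Q(\Phi-\bar\varphi)F .
$$

The left side is nonpositive. Subtracting this identity from (2.5), we therefore get

$$
J(u)-J(\bar u)\le\int_Q\big(R(y_u)-R(Y)+R(\bar Y)\big)-\int_Q(\Phi-\bar\varphi)F.\tag{5.4}
$$

Let $n=\|y_u-\bar y\|$. By (2.3),

$$
|R(y_u)-R(Y)|\le\Lambda|y_u-Y|\,\big(|y_u-\bar y|+|y_u-Y|\big),\qquad 2|R(\bar Y)|\le\Lambda(\bar Y-\bar y)^2 .
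$$

By Theorem 4.1, the first integral in (5.4) is thus at most $Ce_\sigma(n+e_\sigma)$. The same bound holds for the contribution of $f(Y)-f(\bar Y)$ to the second integral, because $\|\Phi-\bar\varphi\|\le Ce_\sigma$ and $\|Y-\bar Y\|\le n+Ce_\sigma$.

For the remaining term, use $\|Bv\|\le C$ and $\|Bv\|_{L^1(0,T;L^2(\Omega))}\le C\|v\|_1$. The two estimates for $\Phi-\bar\varphi$ give

$$
\Big|\int_Q(\Phi-\bar\varphi)Bv\Big|\le C\min\{e_\sigma,\ \eta_\sigma\|v\|_1\}.
$$

Bounding the left side of (5.4) from below by (3.4), we arrive at

$$
\ell(v)+\kappa n^2\le Ce_\sigma(n+e_\sigma)+C\min\{e_\sigma,\ \eta_\sigma\|v\|_1\}.
$$

Young's inequality and $\|Y-\bar y\|\le n+Ce_\sigma$ yield (5.3). □

*Proof of Theorem 5.1.* Suppose that (5.1) holds. By Theorem 4.1, the functions $y_{\bar u_\sigma}$, $\bar y_\sigma$ and $y_\sigma(\bar u)$ all converge uniformly to $\bar y$. For small $|\sigma|$ we may therefore take $u=\pi_\tau\bar u$ in (5.1), and (4.2) gives $J_\sigma(\bar u_\sigma)\le J_\sigma(\bar u)$. So Lemma 5.2 applies to $\bar u_\sigma$. It gives $\|\bar y_\sigma-\bar y\|^2\le 2C_0e_\sigma$, which implies (5.2).

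For existence, let $\bar u_\sigma$ minimize $J_\sigma$ on the compact set $\{u\in U_{\tau,\rm ad}:\|y_\sigma(u)-\bar y\|_\infty\le\varepsilon/2\}$. For small $|\sigma|$, this set contains $\pi_\tau\bar u$ and Lemma 5.2 applies to $\bar u_\sigma$. Hence $\|\bar y_\sigma-\bar y\|\to0$. By Theorem 4.1, every weak\* cluster point of $\{\bar u_\sigma\}$ has state $\bar y$, and so equals $\bar u$. Thus $\bar u_\sigma\overset*\rightharpoonup\bar u$ and $\|\bar y_\sigma-\bar y\|_\infty\to0$. Consequently (5.1) holds with $\rho=\varepsilon/4$. □

## 6. Bang-bang controls and error estimates for the controls

Suppose now that, for some $K>0$ and $\gamma\in(0,1]$,

$$
\operatorname{meas}\{t\in(0,T):|\bar\psi_j(t)|\le s\}\le Ks^\gamma\qquad\forall s>0,\ 1\le j\le m.\tag{6.1}
$$

Together with (3.1), this makes $\bar u$ bang-bang. Set $K_0=K\sum_j(\beta_j-\alpha_j)$ and $\nu=\frac12(2K_0)^{-1/\gamma}$. The following theorem contains [9, Theorems 6.3 and 6.5].

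**Theorem 6.1.** *Assume (A1)–(A5), and let $\bar u$ satisfy (3.1), (3.3) and (6.1). With $\kappa$ and $\varepsilon$ as in Theorem 3.1,*

$$
J(\bar u)+\frac\nu2\|u-\bar u\|_1^{1+1/\gamma}+\frac\kappa2\|y_u-\bar y\|^2\le J(u)\qquad\forall u\in U_{\rm ad}\text{ with }\|y_u-\bar y\|_\infty<\varepsilon.\tag{6.2}
$$

*If (H1)–(H3) hold as well, then every family with property (5.1) satisfies, for small $|\sigma|$,*

$$
\|\bar u_\sigma-\bar u\|_1\le C\big[(h^2+\tau)|\log\tau|^2\big]^{\gamma},\qquad\|\bar y_\sigma-\bar y\|\le C\big[(h^2+\tau)|\log\tau|^2\big]^{\frac{1+\gamma}2}.\tag{6.3}
$$

*Proof.* Let $v=u-\bar u$ with $u\in U_{\rm ad}$, and let $s>0$. Where $|\bar\psi_j|>s$ we have $s|v_j|\le|\bar\psi_j||v_j|$. The complementary set has measure at most $Ks^\gamma$, and there $|v_j|\le\beta_j-\alpha_j$. By (3.2),

$$
s\|v\|_1\le\ell(v)+K_0s^{1+\gamma}.\tag{6.4}
$$

For $v\ne0$, the choice $s=(\|v\|_1/(2K_0))^{1/\gamma}$ gives $\ell(v)\ge\nu\|v\|_1^{1+1/\gamma}$. Thus (6.2) follows from (3.4).

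Now take $u=\bar u_\sigma$. We saw in the proof of Theorem 5.1 that (5.3) holds for this control. Add to it (6.4) with $s=(C_0+1)\eta_\sigma$. The terms $\ell(v)$ cancel, and we obtain

$$
\eta_\sigma\|\bar u_\sigma-\bar u\|_1+\|\bar y_\sigma-\bar y\|^2\le C_0e_\sigma^2+C\eta_\sigma^{1+\gamma}\le C\eta_\sigma^{1+\gamma},
$$

since $e_\sigma^2\le e_\sigma^{1+\gamma}\le\eta_\sigma^{1+\gamma}$. This proves both estimates in (6.3). □

## Appendix. Proof of Theorem 4.1

The methods here are standard; compare [19]. The truncation of $f$ at the end follows [16]. We write $\|\cdot\|_\Omega$ for the norm of $L^2(\Omega)$ and for the associated operator norm.

Let $a_s$ be the symmetric part of $a$. The coefficients are Lipschitz, so integration by parts gives

$$
|a(y,z)-a_s(y,z)|\le C\|\nabla y\|_\Omega\|z\|_\Omega\qquad\forall y,z\in H_0^1(\Omega).\tag{A.1}
$$

Thus $A$ is a first order perturbation of a symmetric operator. We use three textbook facts, which hold for $A^*$ as well.

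- $D(A)=H^2(\Omega)\cap H_0^1(\Omega)$ and $\|z\|_{H^2(\Omega)}\le C\|Az\|_\Omega$; see [12, Theorem 3.2.1.2].
- The Ritz projection $\Pi_h=A_h^{-1}P_hA$ satisfies $\|z-\Pi_hz\|_\Omega+h\|\nabla(z-\Pi_hz)\|_\Omega\le Ch^2\|Az\|_\Omega$; see [4, Chapter 5].
- $\|e^{-tA}\|_\Omega\le1$ and $\|Ae^{-tA}\|_\Omega\le C/t$. The same bounds hold for $A_h$, uniformly in $h$, because all numerical ranges lie in one sector of half-angle less than $\pi/2$; see [14, Chapter IX, §1].

We also need, for $z\in D(A)$ and $Z\in V_h$,

$$
\|\nabla z\|_{L^4(\Omega)}\le C\|z\|_\Omega^{1/8}\|Az\|_\Omega^{7/8},\qquad\|\nabla Z\|_{L^4(\Omega)}\le C\|Z\|_\Omega^{1/8}\|A_hZ\|_\Omega^{7/8}.\tag{A.2}
$$

The first follows by Hölder's inequality from $\|\nabla z\|^2_\Omega\le C\|z\|_\Omega\|Az\|_\Omega$ and $\|\nabla z\|_{L^6(\Omega)}\le C\|Az\|_\Omega$. The second follows in the same way once the $L^6$ bound is known for $Z$. To get it, write $Z=\Pi_hz$ with $Az=A_hZ$, and let $i_h$ be the nodal interpolation operator. An inverse estimate gives

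$$
\|\nabla Z\|_{L^6(\Omega)}\le Ch^{-1}\|\nabla(\Pi_hz-i_hz)\|_\Omega+\|\nabla i_hz\|_{L^6(\Omega)}\le C\|A_hZ\|_\Omega.
$$

**Lemma A.1.** *Let $w_0\in D(A)$ and $\|F\|_{L^\infty(0,T;L^2(\Omega))}+\|Aw_0\|_\Omega\le c$. Let $w$ solve $\partial_tw+Aw=F$, $w(0)=w_0$, and let $W$ solve (4.1). Then*

$$
\|w-W\|\le Ce_\sigma,\qquad\|w-W\|_{L^\infty(0,T;L^2(\Omega))}\le C\eta_\sigma,
$$

*with $C$ depending on $c$. Moreover, $w$ and the piecewise linear interpolant $\widehat W$ of $W_0,\dots,W_N$ in time lie in a compact subset of $C(\bar Q)$ that depends on $c$ but not on $F$, $w_0$ or $\sigma$.*

*Proof. Step 1: stability.* Test (4.1) first with $W_k$ and then with $(W_k-W_{k-1})/\tau_k$. Use (A.1) and $2a_s(W_k,W_k-W_{k-1})\ge a_s(W_k,W_k)-a_s(W_{k-1},W_{k-1})$, and sum over $k$. This bounds $\partial_t\widehat W$, and the scheme itself then bounds $A_hW$:

$$
\|\partial_t\widehat W\|+\|A_hW\|\le C\big(\|F\|+\|\nabla W_0\|_\Omega\big).\tag{A.3}
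$$

The classical continuous counterpart gives $\|\partial_tw\|+\|Aw\|\le C$. Also, by an inverse estimate,

$$
\|A_hW_0\|_\Omega\le\|P_hAw_0\|_\Omega+Ch^{-2}\|(P_h-\Pi_h)w_0\|_\Omega\le C .
$$

With $E_{n,k}=\prod_{l=k}^n(I+\tau_lA_h)^{-1}$ we have $W_n=E_{n,1}W_0+\sum_{k\le n}E_{n,k}\int_{I_k}P_hF\,dt$. We claim that

$$
\|E_{n,k}\|_\Omega\le1,\qquad\|A_hE_{n,k}\|_\Omega\le\frac C{j\tau},\qquad j=n-k+1.\tag{A.4}
$$

The first bound follows from coercivity. For the second, let $\tau_*=\min_l\tau_l$. Each operator $(I+\tau_*A_h)(I+\tau_lA_h)^{-1}$ is a convex combination of $I$ and $(I+\tau_lA_h)^{-1}$, hence a contraction. So it suffices to bound $A_h(I+\tau_*A_h)^{-j}$. Its norm is at most $2/\tau_*$ for $j=1$. For $j\ge2$ it is at most $C/((j-1)\tau_*)$, by the formula

$$
(I+\tau_*A_h)^{-j}=\frac1{(j-1)!}\int_0^\infty s^{j-1}e^{-s}e^{-s\tau_*A_h}\,ds .
$$

Quasi-uniformity gives (A.4).

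*Step 2: compactness.* By (A.2) and (A.4),

$$
\|\nabla W_n\|_{L^4(\Omega)}\le C+C\sum_{j=1}^N\tau(j\tau)^{-7/8}\le C .
$$

Duhamel's formula gives the same bound for $w(t)$. Thus $w$ and $\widehat W$ are bounded in $H^1(0,T;L^2(\Omega))\cap L^\infty(0,T;W^{1,4}(\Omega))$. Since $W^{1,4}(\Omega)$ embeds compactly in $C(\bar\Omega)$, bounded sets of this space are relatively compact in $C(\bar Q)$ by [18, Corollary 4].

*Step 3: the error.* Let $\bar w_k$ be the mean of $w$ on $I_k$, and set

$$
\xi_k=W_k-P_hw(t_k),\qquad\chi_k=\Pi_h\bar w_k-P_hw(t_k),\qquad d_k=h^2\|A\bar w_k\|_\Omega+\max_{s,t\in\bar I_k}\|w(t)-w(s)\|_\Omega .
$$

Integrate the equation for $w$ over $I_k$, apply $P_h$, and subtract the result from (4.1). We get

$$
\xi_k-\xi_{k-1}+\tau_kA_h\xi_k=\tau_kA_h\chi_k,\qquad\xi_0=0.\tag{A.5}
$$

The Ritz estimate gives $\|\chi_k\|_\Omega\le Cd_k$. Since $W_k=\xi_k-\chi_k+\Pi_h\bar w_k$, it also gives $\|W_k-w(t)\|_\Omega\le\|\xi_k\|_\Omega+Cd_k$ for $t\in I_k$.

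By (A.5), $A_h^{-1}\xi$ solves (4.1) with source $\chi$ and zero initial value, so (A.3) yields $\|\xi\|\le C\|\chi\|$. Furthermore,

$$
\sum_k\tau_kd_k^2\le2h^4\|Aw\|^2+2\tau^2\|\partial_tw\|^2\le Ce_\sigma^2 .
$$

This proves the first estimate.

For the second, use $\|(e^{-sA}-I)e^{-rA}\|_\Omega\le C\min\{1,s/r\}$ in Duhamel's formula. For $0\le s\le\tau$,

$$
\|w(t+s)-w(t)\|_\Omega\le C\tau+C\int_0^T\min\{1,\tau/r\}\,dr\le C\tau|\log\tau| .
$$

As $\tau_kA\bar w_k=\int_{I_k}F\,dt-w(t_k)+w(t_{k-1})$, it follows that $d_k\le Ce_\sigma|\log\tau|$. Finally, (A.5) gives $\xi_n=\sum_{k\le n}\tau_kA_hE_{n,k}\chi_k$. By (A.4),

$$
\|\xi_n\|_\Omega\le C\max_kd_k\sum_{j=1}^N\frac1j\le C\eta_\sigma .\qquad\square
$$

*Proof of Theorem 4.1.* Part 2 is Lemma A.1 for $A^*$, with time reversed, $w_0=0$ and $F=H'(\bar y)\in L^\infty(Q)$.

For part 3, apply the lemma with $F=Bu_n-f(y_{u_n})$, which is bounded in $L^\infty(Q)$. The states $y_{u_n}$ lie in a compact subset of $C(\bar Q)$, and $\partial_ty_{u_n}$ and $Ay_{u_n}$ are bounded in $L^2(Q)$. Every cluster point therefore solves (1.1) with control $u$, and equals $y_u$.

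For part 1, let $\tilde f(s)=f(\max\{-M-1,\min\{s,M+1\}\})$. This function is bounded and Lipschitz in $s$. Let $Y$ be the discrete state computed with $\tilde f$ in place of $f$, which is well defined for small $\tau$. Let $W$ solve (4.1) with $F=Bu-f(y_u)$ and $w_0=y_0$. The lemma gives $\|y_u-W\|\le Ce_\sigma$.

The difference $Y-W$ solves (4.1) with source $\tilde f(y_u)-\tilde f(Y)$ and zero initial value. Hence, by (A.4),

$$
\|Y_n-W_n\|_\Omega\le C\int_0^{t_n}\|y_u-Y\|_\Omega\,dt\le Ce_\sigma+C\sum_{k\le n}\tau_k\|Y_k-W_k\|_\Omega .
$$

For small $\tau$, the discrete Gronwall lemma yields $\|Y-y_u\|\le Ce_\sigma$.

The source $Bu-\tilde f(Y)$ is uniformly bounded, so the lemma places $\widehat Y$ and $y_u$ in a fixed compact subset of $C(\bar Q)$. By equicontinuity, $\|\widehat Y-Y\|_\infty\to0$ uniformly in $u$. On a compact subset of $C(\bar Q)$, the $L^2$ distance and the uniform distance are uniformly equivalent. Therefore $\|Y-y_u\|_\infty\to0$, uniformly in $u$.

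For small $|\sigma|$ we thus have $|Y|\le M+1$. The truncation is then inactive, and $Y=y_\sigma(u)$ by uniqueness. □
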